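# Monotone Selection from Exchangeable Hypotheses: One Elimination Rule Matches Every Adaptive Strategy at Logarithmic Cost

Claude

*Autonomous unpublished manuscript*

Kam proved that choosing among $k$ hypotheses by validation error gives a monotone learning curve when each hypothesis has its own validation sample. That rule needs $k$ new instances per step, and it spends as many on hopeless hypotheses as on promising ones. We keep its setting, in which an evaluation uses a fresh instance and reveals whether one hypothesis classifies it correctly, but allow evaluations to be allocated adaptively. We assume that the hypotheses are exchangeable. This covers any fixed set in random order, and also an unlimited supply of independent draws.

We prove that a single elimination rule is monotone as its budget grows by one instance per step. With budget $T(2+\ln\min\{k,T\})$, its true error is stochastically no larger than that of **every** adaptive strategy with budget $T$, including strategies that know the error rates up to their order. This holds for every problem and every $T$, with no additive term. For fixed $k$ and large $T$, no rule achieves this with a factor below $\ln k-4$. For an unlimited supply, a factor of order $\ln T$ is necessary. We also give a wrapper that makes any given allocation rule monotone, with no loss in error and at most twice the evaluations.

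## I. Introduction

More data can increase the expected error of a learner [2, 3]. Wrapper algorithms remove this behaviour, but the general construction of Bousquet et al. [5] adds an error term and changes its output only at exponentially spaced sample sizes.

Kam [1] asked whether linearly growing validation data would suffice, and isolated the step of selecting among hypotheses. He proved that selection by validation error is monotone for $k$ independently evaluated hypotheses. He also identified two shortcomings: each step costs $k$ instances, and monotonicity can fail when hypotheses are added.

The usual way to save evaluations is to stop testing hypotheses that look bad. This makes monotonicity less clear. A more accurate early round sends stronger rivals to the later rounds, where they may displace the best hypothesis. Elimination also never returns to a discarded hypothesis, so one might expect more flexible strategies to beat it. We ask three questions.

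1) Is there a monotone adaptive rule that needs one more instance per step, even as the set of hypotheses grows?
2) How much more data does one such rule need than the best adaptive strategy for the problem at hand?
3) Can any given allocation rule be made monotone without increasing its error?

For exchangeable hypotheses and fresh correct/incorrect evaluations, the answer to the first and third questions is yes. The answer to the second, and our main result, is a factor $\ln k+O(1)$. It follows from an exact comparison: once we limit how often the *rejected* hypotheses may be evaluated, no adaptive strategy improves on discarding the lowest scorers.

Section II reviews earlier work and Section III fixes the setting. Section IV gives the algorithms, which are analysed in Section V. Section VI discusses the scope of the results and Section VII concludes.

## II. Related Works

Viering, Mey and Loog [2] posed the question of which learners are monotone. Wrappers with relaxed guarantees appear in [6, 7]. Pestov [4] constructed a universally consistent monotone classifier. Bousquet et al. [5] made every classifier monotone, losing a constant factor in sample size and an additive $O(\sqrt{\log n/n})$ in error. Such a term is too large for selection from a finite set, where the excess error decreases exponentially.

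Selection with separate samples is a classical statistical problem. Bahadur [8] and Eaton [9] showed that, with equal sample sizes, choosing the highest score is optimal among permutation-invariant rules. Gupta and Miescke [10] extended this to procedures that sample all remaining candidates equally in each stage and then discard some. Theirs is the closest result to our Theorem 1, and comparisons between two stagewise procedures can be approached through it. Our competitors may evaluate in any order, revisit hypotheses, and return one they never evaluated. This is what allows a comparison with all strategies of a given budget.

In the bandit literature the problem is called fixed-budget best-arm identification. Our elimination rule is, up to its exact schedule, the Successive Rejects algorithm of Audibert, Bubeck and Munos [11]. Sequential Halving [12] and Hyperband [13] are relatives. Carpentier and Locatelli [14] showed that adapting to unknown difficulty costs a factor of order $\log k$. Later work bounds the expected error of Sequential Halving [15], attains minimax exponents up to constants without knowing the budget [16], and converts fixed-confidence guarantees into fixed-budget ones up to logarithmic factors [17]. These results compare bounds or exponents. We compare the error distributions themselves.

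Our proof stores random outcomes at states, as in the stack construction of Diaconis and Fulton [18]. The counting argument is related to partial exchangeability [19], and the induction resembles the monotone coupling of branching walks with selection [20]. The finite lower bound refines the construction of [14] to obtain the leading constant. The infinite one uses a sequential coin test of the kind studied in [22, 23].

## III. Background

### A. Notation and Setting

A *pool* is a sequence of hypotheses $h_1,h_2,\dots$ of size $k\in\{2,3,\dots\}\cup\{\infty\}$, independent of the validation data. Write $\epsilon_i$ for the true error rate of $h_i$. The pool is *exchangeable* if the joint law of the $\epsilon_i$ is invariant under finite permutations. There are two main examples.

- A *shuffled pool* is any fixed finite set of hypotheses in uniformly random order.
- An *i.i.d. pool* consists of independent draws, such as runs of a randomised learner on one training set.

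An *evaluation* tests one hypothesis on a fresh instance. It returns 1 if the prediction is correct and 0 otherwise. Given the pool, evaluations are therefore independent Bernoulli variables. The *score* of a hypothesis is the sum of its outcomes so far.

A *strategy* $A$ with *budget* $T$ makes at most $T$ evaluations and returns a hypothesis, whose true error we denote by $\epsilon(A)$. Each choice may depend on all earlier outcomes and on an independent random seed.

**Definition 1 (Dominance).** *On a given pool, $A$ dominates $B$, written $A\succeq B$, if*
$$P(\epsilon(A)\le x)\ \ge\ P(\epsilon(B)\le x)\qquad\text{for all }x.$$
*A sequence of strategies $(A_t)$ is monotone if $A_{t+1}\succeq A_t$ for all $t$.*

The probabilities include the randomness of the pool. Dominance implies $\mathbb E\,\epsilon(A)\le\mathbb E\,\epsilon(B)$, so Definition 1 is stronger than the usual monotonicity in expectation. On a shuffled pool it also orders the probabilities of returning a best hypothesis.

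A strategy that treats indices symmetrically performs equally well on every ordering of a fixed set. For such strategies, a statement about shuffled pools is a statement about each individual problem. Any strategy on a finite pool becomes symmetric if it shuffles first.

### B. Equal Allocation and Successive Rejects

Kam's rule evaluates each hypothesis $t$ times and returns a highest scorer.

Successive Rejects instead discards one hypothesis at a time. Suppose the best hypothesis is unique, let $\Delta_{(j)}$ be the excess error of the $j$-th best, and put $G=\max_{j\ge2}j/\Delta_{(j)}^2$. The probability of missing the best hypothesis is at most a polynomial in $k$ times $\exp(-\Omega(T/(G\log k)))$ for large $T$. When the error rates are bounded away from 0 and 1, every strategy fails with probability at least $\exp(-O(T/G))$ on some ordering [11].

These bounds do not give monotonicity. They also leave open how good the returned hypothesis is when the budget is too small to identify the best one.

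## IV. Algorithm

A *schedule* is a sequence of nonnegative integers $b_1\ge b_2\ge\cdots$, finitely many of them nonzero, with $b_j=0$ for $j\ge k$. The number $b_j$ is the allowance of the $j$-th most evaluated rejected hypothesis. For $d\ge1$ put
$$K_d=1+\#\{j:b_j\ge d\}.$$

**Algorithm 1: elimination $R_b$**

```
1: survivors ← the first K_1 hypotheses
2: for d = 1, ..., b_1 do
3:     evaluate each survivor once
4:     keep the K_{d+1} survivors with the highest total scores
       (ties go to the smaller index)
5: return the only survivor
```

This uses $b_1+\sum_j b_j$ evaluations.

To obtain a schedule for each budget, list the pairs $(j,d)$ with $1\le j<k$ and $d\ge1$ by increasing product $jd$, breaking ties by $j$. An initial segment of this list is closed under decreasing either coordinate. It therefore equals $\{(j,d):d\le b_j\}$ for a schedule $b$. Define
$$M_t=R_b\quad\text{for the longest initial segment with } b_1+\textstyle\sum_jb_j\le t .$$
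Going from $t$ to $t+1$ adds at most one pair, and hence at most one hypothesis. Like the rules in [1, 5], $M_t$ is run anew for each $t$.

The second algorithm is a wrapper. Its input is an *allocation rule* $A$, which keeps choosing hypotheses to evaluate on the basis of past outcomes and a seed.

**Algorithm 2: wrapper $W_t(A)$**

```
1: let A make t evaluations; n_i ← number of evaluations of h_i
2: list the evaluated hypotheses, and the first unevaluated one
   if there is one, by increasing n_i (ties by index)
3: champion ← first entry of the list
4: for each later entry h_i do
5:     evaluate the champion until it has n_i evaluations in total
6:     if h_i has a higher score than the champion then champion ← h_i
7: return champion
```

The champion's evaluation count never decreases. The loop therefore costs $\max_i n_i-\min_i n_i\le t$ evaluations.

## V. Theoretical Results

### Assumptions

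Theorems 1–3 assume an exchangeable pool and the evaluations of Section III.A. The error rates are otherwise arbitrary: they may be tied or equal to 0 or 1. No independence between the predictions of different hypotheses is needed, because instances are never shared.

A strategy *fits* the schedule $b$ if, in every run and for every $d\ge1$, at most $K_d-1$ hypotheses other than the returned one receive $d$ or more evaluations.

**Theorem 1 (Optimality of elimination).** *If $A$ fits $b$, then $R_b\succeq A$ on every exchangeable pool. In particular, $R_{b'}\succeq R_b$ whenever $b'_j\ge b_j$ for all $j$.*

**Theorem 2 (One monotone rule matches all strategies).** *On every exchangeable pool, $(M_t)$ is monotone. For every $T\ge1$ and every strategy $A$ with budget $T$,*
$$M_t\succeq A\qquad\text{whenever}\qquad t\ge T\,(2+\ln\min\{k,T\}).$$
*There is also a single ongoing process, not told its budget, whose recommendations are monotone and dominate every such $A$ from evaluation $4T(2+\ln\min\{k,2T\})$ onwards.*

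The strategy $A$ may be designed for the law of the pool. For example, it may be the Bayes-optimal policy for that law. The rule $M_t$ uses only $t$ and $k$.

**Theorem 3 (Lossless wrapper).** *For every allocation rule $A$, the strategy $W_t(A)$ has budget $2t$. On every exchangeable pool, $(W_t(A))$ is monotone. Moreover, $W_t(A)$ dominates every strategy that makes the first $u\le t$ evaluations of $A$ and then returns a hypothesis.*

**Theorem 4 (The logarithm is necessary).**

*(a) Fix a finite $k$ and $c>0$. Suppose that for every sufficiently large $T$, some strategy with budget at most $cT$ has, on every shuffled pool of size $k$, expected error at most that of every strategy with budget $T$. Then $c\ge\ln k-4$.*

*(b) A strategy that dominates every strategy with budget $T$ on every infinite i.i.d. pool has budget at least $T(\log_{64}T-2)/432$.*

### A. Preliminaries

In Theorems 1 and 3 we may fix the seed and average over it afterwards. A deterministic strategy with a finite budget is a finite decision tree, so it involves finitely many indices. When comparing two such strategies, we may therefore replace an infinite pool by a sufficiently long initial part. In Sections V.B, V.C and V.E, strategies are deterministic and $k$ is finite.

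We may also generate all outcomes in advance, as a table whose entry $(i,d)$ is the outcome of the $d$-th evaluation of $h_i$. Giving two strategies the same table does not order their results, since a discarded hypothesis may have an excellent unread row. We couple them differently.

### B. Storing Outcomes at States

A hypothesis is in *state* $(d,s)$ if it has had $d$ evaluations and has score $s$. Fix a depth $m$. A *complete rule* is a deterministic adaptive rule that continues until each hypothesis has had exactly $m$ evaluations.

Run a complete rule. For $0\le s\le d<m$, let the binary word $w_{d,s}$ list, in time order, the outcomes of all evaluations made from state $(d,s)$. Words with other values of $s$ are empty. Every hypothesis that enters one of these states also leaves it, so
$$|w_{0,0}|=k,\qquad |w_{d,s}|=\#_0(w_{d-1,s})+\#_1(w_{d-1,s-1})\quad(1\le d<m),\tag{1}$$
where $\#_a$ counts the letters equal to $a$. Call an array $w$ of words *balanced* if it satisfies (1).

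**Lemma 1 (The array does not depend on the rule).** *Every complete rule defines a bijection from tables in $\{0,1\}^{k\times m}$ to balanced arrays. On an exchangeable pool, the law of the array is the same for all complete rules.*

*Proof.* Given a balanced array, run the rule and answer each evaluation from state $(d,s)$ with the next unread letter of $w_{d,s}$. By (1), at most $|w_{d,s}|$ hypotheses can have entered that state. Each leaves at most once, so no word runs out.

By (1) again, the words at each depth have total length $k$. The $km$ evaluations therefore read every letter. The resulting table produces the given array. Conversely, replaying the array recorded from a table reproduces that table. This proves the bijection.

A table with row sums $s_1,\dots,s_k$ has probability
$$\mathbb E\prod_{i=1}^k(1-\epsilon_i)^{s_i}\,\epsilon_i^{\,m-s_i}.\tag{2}$$
By exchangeability, (2) depends only on the multiset of row sums. The number of rows with sum $s$ is $\#_0(w_{m-1,s})+\#_1(w_{m-1,s-1})$. Hence the probability of an array is determined by the array alone. ∎

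Let $m$ exceed the budget of a strategy $A$. Extend $A$ to a complete rule as follows. After $A$ stops, evaluate the returned hypothesis until it has $m$ evaluations. Then complete the other hypotheses in index order. Let $Z_A(w)$ be the final score of the returned hypothesis when this rule is run on $w$. These extra evaluations occur only in the proofs.

**Lemma 2 (Comparison on arrays).** *Suppose that, for all large $m$, $Z_A(w)\ge Z_B(w)$ for every balanced $w$. Then $A\succeq B$ on every exchangeable pool.*

*Proof.* Draw $w$ from the common law in Lemma 1. Then $Z_A(w)$ and $Z_B(w)$ have the same laws as the final scores in the actual experiments. So the final score under $A$ is stochastically at least that under $B$.

The strong law of large numbers applies to each of the finitely many rows of the table. The final scores divided by $m$ therefore converge in law to $1-\epsilon(A)$ and $1-\epsilon(B)$. Stochastic order is preserved by limits in law. ∎

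Below, every word is padded on the right with zeros. The padding only simplifies notation and is never read in a run.

### C. Theorem 1

#### 1. To Prove

If $A$ fits $b$ and $m$ exceeds both budgets, then $Z_{R_b}(w)\ge Z_A(w)$ for every balanced $w$.

#### 2. Proof

Consider the extended run of $A$ on $w$, up to the moment when the returned hypothesis has $m$ evaluations. Among the hypotheses that receive a $d$-th evaluation in this part of the run, let

- $x_d(s)$ count those with score at least $s$ just before that evaluation;
- $y_d(s)$ count those with score at least $s$ just after it.

Put $y_0(0)=k$ and $y_0(s)=0$ for $s\ge1$. Write $x_d^*$ and $y_d^*$ for the same quantities under $R_b$.

At most $K_d$ hypotheses receive a $d$-th evaluation under $A$, counting the returned one. The rule $R_b$ gives a $d$-th evaluation to exactly the $K_d$ highest scorers among those with $d-1$ evaluations. This remains true in its extension, where $K_d=1$. Hence
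$$x_d(s)\le\min\{K_d,y_{d-1}(s)\},\qquad x^*_d(s)=\min\{K_d,y^*_{d-1}(s)\}.\tag{3}$$

Exactly $x_d(s)-x_d(s+1)$ evaluations are made from state $(d-1,s)$. Whenever they occur, they read an initial part of $w_{d-1,s}$. Let $U_{d-1,s}(r)$ be the number of ones among the first $r$ letters of that word. Then
$$y_d(0)=x_d(0),\qquad y_d(s+1)=x_d(s+1)+U_{d-1,s}\big(x_d(s)-x_d(s+1)\big).\tag{4}$$
The starred quantities satisfy (4) with the same functions $U$.

Each $U$ has increments in $\{0,1\}$. Thus $v+U(u-v)$ is nondecreasing in both $u$ and $v$ on the region $u\ge v\ge0$.

Suppose $y^*_{d-1}\ge y_{d-1}$ pointwise. Then (3) gives $x^*_d\ge x_d$. Applying (4), and raising first $u$ and then $v$, gives $y^*_d\ge y_d$. Since $y_0^*=y_0$, induction yields $y^*_m\ge y_m$.

Only the returned hypothesis reaches depth $m$ in this part of the run. So $y_m(s)=\mathbf 1\{Z_A(w)\ge s\}$, and likewise for $R_b$. This proves the inequality, and Lemma 2 gives $R_b\succeq A$. The last claim of the theorem holds because $R_b$ fits every larger schedule. ∎

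### D. Theorem 2

#### 1. To Prove

The schedules of $M_t$ increase with $t$, and every strategy with budget $T$ fits them once $t$ reaches the stated bound.

#### 2. Proof

The initial segments defining $M_t$ are nested, so Theorem 1 gives monotonicity.

A strategy with budget $T$ evaluates at most $\lfloor T/d\rfloor$ hypotheses $d$ or more times. It therefore fits the schedule
$$b_j=\lfloor T/j\rfloor\qquad(1\le j<k).\tag{5}$$
This schedule corresponds to the initial segment $\{(j,d):jd\le T\}$. Its cost is
$$T+\sum_{j=1}^{\min\{k-1,T\}}\lfloor T/j\rfloor\ \le\ T\,(2+\ln\min\{k,T\}).$$
Once $t$ is at least this large, the schedule of $M_t$ contains (5), and Theorem 1 applies.

For the ongoing process, run Algorithm 1 with (5) for $T=1,2,4,\dots$ in turn, starting each run with scores of zero. Recommend the output of the last completed run, or $h_1$ before any run is complete. The completion times are deterministic, so Theorem 1 makes the recommendations monotone. If $T\le2^r<2T$, the runs up to $2^r$ cost at most $2^{r+1}(2+\ln\min\{k,2T\})$ in total, which gives the stated bound. ∎

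### E. Theorem 3

#### 1. To Prove

On every balanced array, $Z_{W_t(A)}$ is the highest final score that any choice after $t$ evaluations would achieve. This quantity does not decrease with $t$.

#### 2. Proof

The budget was computed in Section IV. Fix $m>2t+2$ and a balanced $w$, and let $A$ make $t$ evaluations. Define
$$\phi_d(s)=s+\text{the first unread letter of }w_{d,s}.$$
Since $\phi_d(s)\in\{s,s+1\}$, each $\phi_d$ is nondecreasing. Call the sequence of states $(d,s),(d+1,\phi_d(s)),\dots$ the *path* from $(d,s)$. It ends at depth $m$ with score
$$\Psi(d,s)=\phi_{m-1}\circ\cdots\circ\phi_d(s),$$
which is nondecreasing in $s$.

Let $(n_i,s_i)$ be the current state of $h_i$. If $h_i$ were returned now, the extension would move it along its path, and its final score would be $\Psi(n_i,s_i)$. Put
$$Y_t=\max_i\Psi(n_i,s_i).$$

*The wrapper attains $Y_t$.* Its loop and its extension make at most one evaluation from each depth before the champion reaches depth $m$. Each of these evaluations therefore follows the maps $\phi_d$ just defined.

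Evaluating the champion leaves the value of $\Psi$ at its state unchanged. In line 6 the two hypotheses have equal depth, so keeping the higher score keeps the larger value of $\Psi$. All unevaluated hypotheses share the state $(0,0)$, so the list covers every occupied state. Hence $Z_{W_t(A)}(w)=Y_t$.

*The maximum does not decrease.* Suppose the next evaluation of $A$ moves $h_i$ from the state $v=(d,s)$ to $v'=(d+1,\phi_d(s))$. This can change the first unread letter only at $v$. Let $h_j$ attain $Y_t$.

- If the path of $h_j$ avoids $v$, then $j\ne i$ and the path is unchanged.
- If it contains $v$, it continues through $v'$. The path from $v'$ is unchanged, so it still ends at $Y_t$. It is now the path of $h_i$.

In both cases $Y_{t+1}\ge Y_t$.

Finally, a strategy that returns a hypothesis after $u\le t$ evaluations of $A$ has final score at most $Y_u\le Y_t$. Lemma 2 gives both dominance claims. ∎

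### F. Theorem 4

We prove (a) here and (b) in Appendix A.

#### 1. To Prove

On a suitable pool, the assumed strategy must spend about $T/j$ evaluations on the $j$-th best hypothesis, for every large $j$.

#### 2. Proof

Let $B_T$ be the assumed strategy, with the shuffle included in its seed. Fix $0<\eta\le1/4$ and put $\Delta_j=\eta^{2(k-j)+1}$.

In pool 0, hypothesis $i$ has error $\frac12+\eta\Delta_i$, so hypothesis 1 is the unique best. For $2\le j\le k$, pool $j$ differs only in that hypothesis $j$ has error $\frac12-\Delta_j$. In pool $j$, every other hypothesis has excess error at least $\Delta_j$. Those with index above $j$ have excess error at least $\eta\Delta_{j+1}=\Delta_j/\eta$.

*A competitor for pool $j$.* Put $r=\lceil\sqrt j\rceil$ and
$$n=\left\lfloor\frac{T-k}{j+2r+2k\eta^2}\right\rfloor .$$
Use three rounds, each scored separately. Hoeffding's inequality bounds the probability of losing the best hypothesis in each round.

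1. Evaluate all hypotheses $\lceil2\eta^2n\rceil$ times and keep the top $j$. The best is lost only if a hypothesis with index above $j$ scores at least as high. This has probability at most $ke^{-2n\Delta_j^2}$.
2. Evaluate the survivors $n$ times and keep the top $r$. The best is lost only if the average score of some $r$ others reaches its score. This has probability at most $2^k\exp\big(-2n\Delta_j^2/(1+1/r)\big)$.
3. Evaluate the survivors $2n$ times and return the top one. The best is lost with probability at most $ke^{-2n\Delta_j^2}$.

The total cost is at most $T$. Write $P_j$ for probabilities in pool $j$, and $J$ for the index returned by $B_T$. Comparing expected excess errors gives
$$\Delta_j\,P_j(J=1)\le(2k+2^k)\exp\!\Big(-\frac{2n\Delta_j^2}{1+1/r}\Big).\tag{6}$$
Comparison with equal allocation in pool 0 gives $P_0(J=1)\to1$ as $T\to\infty$.

*Change of measure.* Let $N_j$ be the number of evaluations that $B_T$ gives hypothesis $j$, and let $\mathrm{kl}$ denote Bernoulli relative entropy. The chain rule and data processing, as in [21, Lemma 1], give
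$$\mathbb E_0[N_j]\ \mathrm{kl}\big(\tfrac12+\eta\Delta_j,\tfrac12-\Delta_j\big)\ \ge\ P_0(J=1)\ln\frac1{P_j(J=1)}-\ln2 .\tag{7}$$
Insert (6) into (7), use $\sum_jN_j\le cT$, and let $T\to\infty$. This yields
$$c\ \ge\ \sum_{j=2}^k\frac{2\Delta_j^2}{\mathrm{kl}(\frac12+\eta\Delta_j,\frac12-\Delta_j)}\cdot\frac1{(1+1/r)(j+2r+2k\eta^2)},$$
where $r=\lceil\sqrt j\rceil$ in each term. The first fraction tends to 1 as $\eta\to0$. Also $(1+1/r)(j+2r)\le j+3\sqrt j+4\le(\sqrt j+2)^2$. Therefore
$$c\ \ge\ \int_2^{k+1}\frac{dx}{(\sqrt x+2)^2}=\Big[2\ln(\sqrt x+2)+\frac4{\sqrt x+2}\Big]_2^{k+1}\ \ge\ \ln k-4.\qquad∎$$

### G. Growing Hypothesis Set and Other Feedback

Kam's rule with $q$ hypotheses and $t$ evaluations each corresponds to the schedule $b_1=\dots=b_{q-1}=t$, with all other entries zero. On an exchangeable pool, breaking ties by index gives the same error law as breaking them uniformly. Theorem 1 thus recovers his theorem for independently evaluated hypotheses.

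It also shows that his rule stays monotone when $q$ and $t$ grow together, provided the hypotheses are exchangeable. His counterexample adds a hypothesis that is known to be worse, so the two statements do not conflict.

For a loss with values in $[0,1]$, replace each observed loss $\ell$ by a bit that equals 0 with probability $\ell$. Theorems 1–3 then apply, with $\epsilon_i$ the expected loss and with competitors that see only these bits. Appendix B extends Theorems 1 and 2 to finite pools with Gaussian feedback of a common known variance.

## VI. Discussion

Theorem 2 can be read in two directions. Any guarantee on the true error that holds for some strategy on all orderings of a pool also holds for $M_t$ on the shuffled pool, with the budget multiplied by at most $2+\ln k$. This includes guarantees that require tuning to the problem. Conversely, the performance of $M_t$, which is easy to simulate, bounds that of every adaptive strategy with the smaller budget.

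Theorems 3 and 4 separate two costs. Making one allocation rule monotone costs at most a factor of two. Matching all strategies at once costs $\ln k+O(1)$, whether or not monotonicity is required. We do not claim that the factor two is optimal, nor the extra factor four for the ongoing process.

The results have two limits. First, they concern the selection step. They do not give a wrapper for a learner whose hypotheses change in distribution as its training set grows. Some assumption on new hypotheses is needed: a rule that starts with a hypothesis of error $1/4$, and may later switch to a newcomer of error $3/4$, increases its expected error.

Second, every evaluation uses a fresh instance. Strategies that test several dependent hypotheses on the same instance lie outside the comparison, because formula (2) fails for them.

## VII. Conclusion

For exchangeable hypotheses evaluated on fresh instances, discarding the lowest scorers is optimal among all adaptive strategies that fit the same schedule. This gives one rule that is monotone with one more instance per step and accommodates a growing pool. It dominates every adaptive strategy after a logarithmic increase in budget, and that increase is necessary. In the same setting, any allocation rule can be made monotone with no loss in error at no more than twice its budget.

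## Appendix A. Lower Bound for an Infinite Pool

**To prove.** Theorem 4(b).

**Proof.** In pool 0, each hypothesis independently has *level* $i\ge1$ with probability $2^{-i}$, and error $\frac12+4^{-i}$.

Fix $l\ge1$ with $64^{l+1}\le T$. Put $\Delta=4^{-l}$ and $\pi=16^{l+1}/T\le1/16$. Mark each hypothesis of level $l$ independently with probability $\pi$. The marks have no effect in pool 0. In pool $l$, marked hypotheses have error $\frac12-\Delta$.

*A competitor for pool $l$.* Take the hypotheses in order. For the current one, let $V_n$ be its score after $n$ evaluations minus $n(\frac12+\frac\Delta2)$. Abandon it at the first time $\sigma$ with $V_\sigma\le-1$. After $T$ evaluations in total, return the current hypothesis.

For an unmarked hypothesis of level $i$, the walk $V_n$ has drift $-(4^{-i}+\Delta/2)$ and stops above $-2$. Wald's identity gives $\mathbb E\sigma\le2/(4^{-i}+\Delta/2)$.

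For a marked hypothesis, Hoeffding's lemma shows that $e^{-4\Delta V_n}$ and $e^{-2\Delta V_n+n\Delta^2/2}$ are supermartingales. The first gives $P(\sigma=\infty)\ge1-e^{-4\Delta}\ge2\Delta$. The second gives $P(n\le\sigma<\infty)\le e^{-n\Delta^2/2}$, so $\mathbb E[\sigma\mathbf 1_{\sigma<\infty}]\le2/\Delta^2$.

Averaging over levels and marks, and splitting the sum over levels at $l$, we get
$$P(\sigma=\infty)\ge2^{-l}\pi\cdot2\Delta,\qquad \mathbb E[\sigma\mathbf 1_{\sigma<\infty}]\le8\cdot2^l+2^{-l}\pi\cdot\frac2{\Delta^2}.$$
Without the budget limit, the expected number of evaluations before reaching a hypothesis that is never abandoned is
$$\frac{\mathbb E[\sigma\mathbf 1_{\sigma<\infty}]}{P(\sigma=\infty)}\le\frac{4\cdot16^l}\pi+64^l<\frac T2 .$$
Such a hypothesis is almost surely marked. By Markov's inequality, the competitor returns a marked hypothesis with probability at least $1/2$.

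*Change of measure.* In pool $l$, the marked hypotheses are exactly those with error below $1/2$. A dominating strategy therefore returns one with probability at least $1/2$. In pool 0 it does so with probability at most $\pi\le1/16$. By Pinsker's inequality, the relative entropy between the two joint laws of levels, marks and run is at least $2(7/16)^2>1/3$.

Let $N_l$ count the evaluations of level-$l$ hypotheses. In pool 0, the marks are independent of the run given the levels. The chain rule therefore evaluates that relative entropy as
$$\pi\,\mathbb E_0[N_l]\ \mathrm{kl}\big(\tfrac12+\Delta,\tfrac12-\Delta\big)\ \le\ 9\pi\Delta^2\,\mathbb E_0[N_l]=\frac{144}T\,\mathbb E_0[N_l],$$
where the inequality uses $\Delta\le1/4$. Thus $\mathbb E_0[N_l]\ge T/432$. There are at least $\log_{64}T-2$ admissible levels, and summing over them proves the claim. ∎

## Appendix B. Gaussian Feedback

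**To prove.** Let $k$ be finite, and let an evaluation of $h_i$ return an independent $N(\theta_i,1)$ variable, where $(\theta_i)$ is exchangeable. Then Theorems 1 and 2 hold, with $\epsilon_i=-\theta_i$ and scores equal to sums of outcomes.

**Proof.** Condition on the multiset of means, so that the pool is shuffled. For large $n$, simulate one evaluation by a block of $n$ Bernoulli evaluations with success probability $\frac12+\frac{\theta_i}{2\sqrt n}$. If the block has sum $S$, give the strategy $A$ the value $(2S+2\xi-n)/\sqrt n$, where $\xi$ is independent and uniform on $[-\frac12,\frac12]$.

By the local limit theorem and Scheffé's lemma, this value converges to $N(\theta_i,1)$ in total variation. Since $A$ has a finite budget, the law of its selected mean converges as well.

If $A$ fits $b$, the simulation fits $nb$, so $R_{nb}$ dominates it by Theorem 1. After choosing its initial survivors, $R_{nb}$ discards hypotheses only at the ends of blocks. Its normalised scores at those times converge jointly to the Gaussian scores, which almost surely have no ties. The law of its selected mean therefore converges to that under $R_b$.

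Dominance passes to the limit, which proves Theorem 1 in this model. The proof of Theorem 2 uses nothing else about the feedback. ∎
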